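# Eliminating Bellman Feedback Costs Quasi-Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a compositional view of reinforcement learning, a discounted value is obtained by closing a feedback loop around a one-step Bellman map. Value iteration removes the loop by unrolling it, at a cost proportional to the horizon $H=1/(1-\gamma)$. We ask how much of this cost can be saved by any hierarchy of options or other order-preserving decomposition, and prove matching bounds.

First, every $n$-state Markov decision process has a reward-independent expansion, larger by a factor $(n\log 2H)^{O(\log n)}$, on which value iteration reaches relative error $\varepsilon$ in $n^{O(1)}\log(1/\varepsilon)$ sweeps. The number of sweeps does not depend on the discount. Second, some processes with $N$ state–action pairs and $\log H=O(\log^3N)$ require feedback-free circuits of size $N^{\Omega(\log N)}$, even if each gate may compute an arbitrary monotone function of two reals. Thus feedback elimination for optimal control costs $N^{\Theta(\log N)}$ in the worst case.

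## 1 Introduction

Zhang [1] builds decision systems from open components using series wiring, parallel wiring and a guarded trace. The trace closes a contractive loop, and it is the only operation in that calculus that solves an equation. For policy evaluation on a finite state space it can be dispensed with: the value is a nonnegative linear function of the rewards, so one precomputed matrix replaces the loop.

For optimal control, the corresponding question is a basic one about hierarchical planning. Options and macro-actions are meant to replace a long horizon by a short one, using structure that can be reused across rewards [2–4]. Can this always be done, and how large must the structure be?

There are two immediate answers. One can unroll about $H$ Bellman backups, or take a maximum over all deterministic policies. The first is exponential in the bit length of the discount, and the second in the number of states. Compositional solvers based on policy caches or Pareto curves [5–7] can also need exponentially many policies.

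We show that the worst-case cost lies strictly between polynomial and exponential.

- **Horizon elimination.** After $O(\log n)$ applications of one reward-independent transformation, value iteration converges in polynomially many sweeps for every discount (Theorem 4.5).
- **Trace elimination.** The trace of a finite open control component has a feedback-free approximation of quasi-polynomial size, uniformly over bounded continuations (Corollary 4.6).
- **A matching lower bound.** Arbitrary monotone gates cannot improve the exponent by more than a constant factor (Theorem 5.1). Polynomial size suffices for all processes exactly when the horizon is polynomial (Corollary 5.4).

Earlier lower bounds for planning concern particular families of algorithms, such as first-order methods [8, 9], policy iteration [10] and interior-point methods [11]. Closest in spirit are the lower bounds for pure dynamic programming that begin with Jerrum and Snir [12]. Hertrich, Loho and Stargalla [13, 14] extend these to circuits with maxima, sums and positive scalars, for combinatorial optimization problems. Our bound concerns the Bellman equation itself and permits every monotone gate. A quasi-polynomial barrier of a different kind is known for separating automata in parity games [15].

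Section 2 explains the ideas and Section 3 fixes the models. Sections 4 and 5 give the two bounds. Section 6 states limitations, and Section 7 gives a small example. Proofs appear in Appendix A.

## 2 Background and Motivation

Three ideas drive the results.

**Promises.** A long horizon is spent returning to states already visited. Erasing these loops requires the probability of not returning, which depends on the unknown optimal policy. We let the controller announce that probability, and we offer only announcements that some policy can honor. This combines Doob transforms, loop erasure [16] and the use of promises as state variables [17].

**Few levels.** Once self-loops are erased, a constant fraction of the states of any Markov chain form a set that the chain leaves quickly. We borrow this observation from Laplacian solvers [18]. It means that only $O(\log n)$ promises are needed at once.

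**Many time scales.** In a process with $d$ well-separated time scales, a circuit must keep track of $\Omega(d)$ places at once. To prove this we hide rewards by potential shaping [19] and adapt the lifting method for monotone real circuits [20–23]. A direct use of the standard lifting theorems would make the process too large, because our variables have very large alphabets. We therefore prove the version we need.

## 3 Preliminaries

Logarithms are to base 2 unless indicated. We write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$.

### 3.1 Discounted MDPs

An MDP has a set $S$ of $n\ge2$ states and a set $\mathcal A$ of $N$ state–action pairs, called *actions*. Action $a$ has a source $s(a)$ and a transition law $p_a$ on $S$. Every state has an action. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. For $r\in\mathbb R^{\mathcal A}$, the optimal value is the unique solution of

$$V_r(s)=\max_{a:\,s(a)=s}\Big(r_a+\gamma\sum_t p_a(t)V_r(t)\Big).$$

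Put $v_r=V_r/H$.

A deterministic stationary policy $\pi$ defines an absorbing chain $X$ on $S\sqcup\mathcal A$. From $s$, it moves to the *terminal* $\pi(s)\in\mathcal A$ with probability $1/H$, and to $t\in S$ with probability $\gamma p_{\pi(s)}(t)$. If $\pi$ is optimal for $r$, then $v_r(s)$ is the expectation of $r$ at the terminal reached from $s$.

### 3.2 Feedback-free circuits

**Definition 3.1.** A *monotone circuit* is an acyclic circuit with real inputs $r_a$. Each gate computes a coordinatewise nondecreasing function of at most two earlier nodes. Its size is its number of nodes. A *Bellman circuit* uses only constants, maxima and nonnegative linear combinations.

The circuit may depend arbitrarily on the transitions and the discount. Only the rewards are inputs. The model includes value iteration in any fixed update order, with any precomputed library of options, and with hard or log-sum-exp backups.

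### 3.3 Open networks

A *network* has finitely many nodes. Its *exits* are indexed by $S\sqcup\mathcal A$, and those in $\mathcal A$ are again called terminals. Every other node has a finite, possibly empty, menu of *moves*. A move is a probability distribution on at most two nodes. Each $s\in S$ has a designated non-exit node $\mathrm{in}(s)$. The size of a network counts nodes and moves.

**Definition 3.2.** A network is *sound* if, for every $r\ge0$, there is a function $f\ge0$ on its nodes such that:

- $f(s)=v_r(s)$ at state exits, and $f(a)=r_a$ at terminals;
- $f(z)$ is at least the mean of $f$ under every move of $z$;
- $f(\mathrm{in}(s))\le v_r(s)$ for all $s$.

The network $K_0$ performs one action with its self-loop erased. At $\mathrm{in}(s)$ the controller chooses an action $a$ of $s$. If $p_a(s)=1$, the run goes to terminal $a$. Otherwise a binary tree of moves draws $t\ne s$ with probability $p_a(t)/(1-p_a(s))$. A last move then goes to terminal $a$ with probability $(1-\gamma)/(1-\gamma p_a(s))$, and to exit $t$ otherwise.

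This network has size $O(Nn)$. Rearranging the Bellman inequality for each action shows that it is sound.

## 4 Horizon Elimination

### 4.1 The erasure construction

Fix $\xi\in(0,1)$ and the grid

$$\Theta=\{(1+\xi)^{-j}:0\le j\le\lceil\log_{1+\xi}H\rceil\}.$$

Given a network $K$, form $K^*$ by turning each state exit $t$ into an internal node with two deterministic moves: continue at $\mathrm{in}(t)$, or stop at a new exit $t$.

Let $R_s(z)$ be the largest probability with which a strategy in $K^*$ reaches exit $s$ from $z$. Call $(z,\theta)$ *$s$-feasible* if $R_s(z)\ge1-\theta$. This condition does not involve rewards.

**Definition 4.1.** The network $\mathsf E(K)$ has new entrances $\mathrm{in}'(s)$, and a node $(s,z,\theta)$ for each $s$-feasible pair with $\theta\in\Theta$. If $z$ is an exit, the triple is identified with that exit. The moves are as follows.

1. From $\mathrm{in}'(s)$, move to any existing node $(s,\mathrm{in}(s),\theta)$.
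2. From a non-exit $(s,z,\theta)$, choose a move $p_1\delta_{z_1}+p_2\delta_{z_2}$ of $z$. Also choose $\theta_1,\theta_2\in\Theta\cup\{0\}$ such that both $(z_i,\theta_i)$ are $s$-feasible and
$$0<\bar\theta:=p_1\theta_1+p_2\theta_2\le\theta.$$
With probability $1-\bar\theta/\theta$, restart at $\mathrm{in}'(s)$. Otherwise go to a private auxiliary node, whose only move goes to $(s,z_i,\theta_i)$ with probability $p_i\theta_i/\bar\theta$.

The node $(s,z,\theta)$ represents a run from $z$ from which a mass $1-\theta$ of returns to $s$ has been removed.

**Lemma 4.2 (Soundness).** If $K$ is sound, so is $\mathsf E(K)$. Its size is $O(n|\Theta|^3)$ times that of $K$.

### 4.2 Why logarithmically many levels suffice

Fix a policy and its chain $X$. For $B\subseteq S$ and $s\in B$, a *$B$-call* from $s$ runs $X$ until it enters $(B\setminus\{s\})\cup\mathcal A$. Let $P_B(s,\cdot)$ be the law of its endpoint. The *range* of a path is the number of distinct states it visits before its final time.

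Say that $K$ *represents $B$ with constant $c\ge1$* if some positional strategy has the three properties below. They concern the nodes reachable under that strategy from $\{\mathrm{in}(s):s\in B\}$. Here $T$ is the number of steps until an exit, required to be finite almost surely, and $w$ is any exit.

- **(R1)** From $\mathrm{in}(s)$, $s\in B$, the exit law is $P_B(s,\cdot)$, and
$$\mathbb E[T;w]\le c\,\mathbb E[\text{range of a }B\text{-call from }s;\,w].$$
- **(R2)** From each reachable node $z$, $\mathbb E_z[T;w]\le3cn\,\mathbb P_z(w)$.
- **(R3)** From each reachable node, either a terminal is reached with probability at least $1/H$, or the exit is deterministic.

Conditioning on a rare endpoint can force a path through many states. Comparing duration with range in (R1) prevents this from costing a factor $n$ at every level.

Call $F\subseteq B$ *thin* if $P_B(y,F)\le1/2$ for all $y\in F$. Given $F$, an *excursion* makes one $B$-call and keeps making calls as long as they end in $F$.

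**Lemma 4.3 (Thin sets).**

(a) For each $s_0\in B$ there is a thin $F\subseteq B\setminus\{s_0\}$ with $|F|\ge(|B|-1)/8$.

(b) If $F$ is thin, an excursion from any state of $B$ satisfies, for every endpoint $w$,
$$\mathbb E[\text{sum of the ranges of its calls};\,w]\le4\,\mathbb E[\text{range of the excursion};\,w].$$

**Lemma 4.4 (One level).** Suppose $K$ represents $B$ with constant $c$, the set $F\subseteq B$ is thin, and $\xi\le(48cn)^{-2}$. Then $\mathsf E(K)$ represents $B\setminus F$ with constant $30c$.

The sets $B$ and $F$ depend on the policy, but they occur only in the analysis. The same network serves every policy.

### 4.3 Removing the feedback

**Theorem 4.5 (Horizon elimination).** Every MDP has a reward-independent network of size
$$N\,(n\log 2H)^{O(\log n)}$$
with the following property. Give terminal $a$ the value $r_a$, give state exits the value zero, and run value iteration from zero. For $0<\varepsilon\le1/2$, the iterate $x$ after $n^{O(1)}\log(1/\varepsilon)$ sweeps satisfies
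$$(1-\varepsilon)V_r(s)\le H\,x(\mathrm{in}(s))\le V_r(s)\qquad\text{for all }s\text{ and all }r\ge0.$$
In particular, a Bellman circuit of size $N(n\log2H)^{O(\log n)}\log(1/\varepsilon)$ has this guarantee.

An open component may also move to external states, whose continuation values $W$ are supplied by its context. Its guarded trace, in the sense of [1], maps $W$ to the optimal values of the internal states.

**Corollary 4.6 (Trace elimination).** Consider a component with $N$ actions and $n$ states in total, with $|r_a|\le1$ and $\|W\|_\infty\le H$. For $0<\delta\le1$, its trace is uniformly approximated within $\delta$ by a Bellman circuit of size $N(n\log2H)^{O(\log n)}\log(2H/\delta)$. The circuit is $\gamma$-Lipschitz in $W$.

## 5 A Matching Lower Bound

### 5.1 The hard process

Let $d\ge7$ and $\Lambda\ge4^d$ be integers. Put

$$k=\lfloor d/7\rfloor,\qquad m=\lfloor\Lambda^k/4\rfloor,\qquad \Gamma=d(2m+3)+1,\qquad M=\Gamma^d.$$

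A *site* is a string $i\in\{0,1\}^d$, and $i^j$ is $i$ with bit $j$ flipped. Direction $j\in[d]$ has probability

$$\rho_j=\Gamma^{j-d}/Z,\qquad Z=\sum_{j=1}^d\Gamma^{j-d}\in[1,2].$$

States are triples $(i,\alpha,j)$ consisting of a site, a label $\alpha\in[\Lambda^2]$ and a direction. An action chooses a new label $\alpha'$. The process then moves to $(i^j,\alpha',j')$ with $j'\sim\rho$. So the site performs an uncontrolled random walk with $d$ time scales, and the controller labels each site on arrival. There are $2^dd\Lambda^4\le\Lambda^5$ actions.

**Theorem 5.1.** There are absolute constants $d_0$ and $C_0$ such that the following holds for $d\ge d_0$, $\Lambda\ge4^d$ and $H\ge\Lambda^{C_0d^2}$. Fix any state $s_0$ of this process. Every monotone circuit that approximates $V_r(s_0)$ within $\sqrt H$ for all $r\in[0,1]^{\mathcal A}$ has size greater than $\Lambda^{\lfloor d/7\rfloor}/4$.

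### 5.2 Local consistency

Consider vectors $U_i\in\{-M,\dots,0\}^d$, one per site, and the inequalities

$$U_i(j)+1\le\sum_{j'}\rho_{j'}U_{i^j}(j').\tag{1}$$

They cannot all hold, since averaging over uniform $i$ and $j\sim\rho$ gives $1\le0$. Nevertheless, they can be maintained for a long time on any small, changing set of sites.

Play the following game, starting with no pinned sites. In each round, with pinned set $\Pi$, a challenger names a set $J$ with $|\Pi\cup J|\le3k$. A responder assigns vectors to the sites of $J\setminus\Pi$. The challenger then chooses which sites of $\Pi\cup J$ stay pinned. These keep their vectors, and the other vectors are forgotten.

**Lemma 5.2 (Responder).** There is a deterministic responder for $m+1$ rounds such that:

(a) inequality (1) holds whenever $i$ and $i^j$ both carry vectors;

(b) given the preceding rounds, the vector assigned to a given site takes at most $2^d$ values as $J$ varies.

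### 5.3 From local consistency to circuit size

A small circuit would yield a challenger who defeats this responder. To realize the responder's answers by actual reward vectors we use the next lemma. Its bound does not depend on the alphabet size.

**Lemma 5.3 (Hitting).** Let $\sigma$ be a random partial assignment of at most $\ell$ variables over a finite alphabet $\Sigma$. Suppose that
$$\mathbb P(\sigma\supseteq\tau)\le(\kappa/|\Sigma|)^{|\tau|}$$
for every partial assignment $\tau$. If $q$ is a positive integer with $\kappa q\ell\le1/100$, then at most a $2^{-q}$ fraction of total assignments extend no $\sigma$ in the support.

Let $\mathrm{mon}(N,H)$ be the least size that suffices, for every MDP with at most $N$ actions and horizon $H$, for a monotone circuit to approximate $V_r$ within $1$ on $[0,1]^{\mathcal A}$.

**Corollary 5.4 (Cost of feedback elimination).** There is an absolute constant $C$ such that, for large $N$ and $H\ge N^C$,
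$$\log\mathrm{mon}(N,H)=\Omega\big(\min\{\log^2N,\sqrt{\log N\log H}\}\big).$$
Hence $\mathrm{mon}(N,H)$ is polynomial in $N$ if and only if $H$ is. Moreover,
$$\mathrm{mon}(N,H)=N^{\Theta(\log N)}\qquad\text{for }C\log^3N\le\log H\le N.$$

## 6 Scope and Limitations

The results concern computations that preserve order and whose wiring does not depend on the rewards. The lower bound does not apply to linear programming, policy iteration or reward-dependent update schedules. Linear programming solves a single MDP in polynomial time, so Theorem 4.5 is a statement about reusable structure and does not give a faster algorithm for one reward vector. We have not optimized its exponents.

The lower bound allows additive error $\sqrt H$ on values in $[0,H]$. It does not cover errors proportional to $H$. For superpolynomial horizons with $\log H=o(\log^3N)$, the upper and lower bounds do not match.

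## 7 A Minimal Example

Suppose a hub sends the process to one of $b$ branches uniformly at random. In branch $i$, action $a_i$ terminates with a small probability $h_{a_i}$ and pays $r_{a_i}$. Otherwise it returns to the hub. The optimal payoff is

$$\max_{a_1,\dots,a_b}\ \frac{\sum_i h_{a_i}r_{a_i}}{\sum_i h_{a_i}}.$$

Unrolling is slow because termination is rare. No single precomputed normalization works, because the denominator depends on the policy.

In the erased network, the controller announces an upper bound $\theta$ on the average termination probability and distributes this promise down the branching tree. Feasibility prevents it from announcing too little. Announcing slightly too much causes only an occasional restart. Theorem 4.5 nests this device $O(\log n)$ times.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.2

Fix $r\ge0$, write $v=v_r$, and let $f$ witness the soundness of $K$. It extends to $K^*$ by giving each new exit $t$ the value $v(t)$. Under any strategy, $f$ is a nonnegative supermartingale, so $f(z)\ge R_s(z)v(s)$.

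Define
$$f'(\mathrm{in}'(s))=v(s),\qquad f'(s,z,\theta)=\frac{f(z)-(1-\theta)v(s)}{\theta},$$
and give each auxiliary node the mean value of its successors. Feasibility gives $f'\ge0$. The values at exits are correct: an exit other than $s$ is feasible only for $\theta=1$, and at exit $s$ the formula gives $v(s)$.

Since $f(\mathrm{in}(s))\le v(s)$, every move from $\mathrm{in}'(s)$ has value at most $v(s)$. A move from $(s,z,\theta)$ has mean at most
$$\frac{\theta-\bar\theta}{\theta}v(s)+\sum_i\frac{p_i\big(f(z_i)-(1-\theta_i)v(s)\big)}{\theta}\le\frac{f(z)-(1-\theta)v(s)}{\theta}.$$
Here we have included the terms with $\theta_i=0$, which are nonnegative by feasibility.

The size bound follows by counting the choices of $s,\theta,\theta_1,\theta_2$. ∎

### A.2 Proof of Lemma 4.3

(a) Put each state of $B\setminus\{s_0\}$ in $F_0$ independently with probability $1/4$. Let $F=\{y\in F_0:P_B(y,F_0)\le1/2\}$, which is thin. Since $P_B(y,y)=0$, the mean of $P_B(y,F_0)$ given $y\in F_0$ is at most $1/4$. Markov's inequality gives $\mathbb P(y\in F)\ge1/8$, so some outcome has the required size.

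(b) Fix a state $u$. It suffices to prove
$$\mathbb E[\text{number of calls visiting }u;\,w]\le4\,\mathbb P(\text{the excursion visits }u;\,w)$$
and sum over $u$. The first call contributes at most the probability on the right.

After the first call, the excursion is $X$ stopped on entering $(B\setminus F)\cup\mathcal A$. Later calls therefore do not visit $B\setminus F$ before their final time. For any other $u$, let $h$ be the probability that this stopped chain, started at $u$, ends at $w$. Let $Y$ count the later calls that visit $u$. The strong Markov property at the first visit to $u$ within a call gives
$$\mathbb E[Y;w]=h\,\mathbb EY,\qquad \mathbb P(Y\ge1;w)=h\,\mathbb P(Y\ge1).$$
By thinness, at most two further calls are expected after any given call ends. Thus $\mathbb EY\le3\,\mathbb P(Y\ge1)$, which proves the claim. ∎

### A.3 Proof of Lemma 4.4

Put $B'=B\setminus F$ and $\tau=12cn$, so that $\xi\le1/(16\tau^2)$.

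**Step 1: excursions in $K^*$.** Use the representing strategy of $K$, continuing at states of $F$ and stopping at states of $B'$. The successive endpoints of the calls have the same law as in an excursion. Each call costs at most one extra step.

Condition on the sequence of endpoints, and apply (R1) and Lemma 4.3(b). For $y\in B$ this gives
$$\mathbb E_{\mathrm{in}(y)}[T;w]\le8c\,\mathbb E[\text{range of an excursion from }y;\,w].\tag{2}$$
From any reachable node, apply (R2) to the current call and (2) to the remaining calls. Since ranges are at most $n$,
$$\mathbb E_z[T;w]\le(3cn+1+8cn)\,\mathbb P_z(w)\le\tau\,\mathbb P_z(w).\tag{3}$$
Property (R3) also holds in $K^*$, because every new call reaches a terminal with probability at least $1/H$.

**Step 2: choosing promises.** Fix $s\in B'$. On the reachable nodes of $K^*$ define
$$h(z)=\mathbb P_z(\text{exit}\ne s),\qquad t(z)=\mathbb E_z[T;\text{exit}\ne s],\qquad \psi=h+4\xi t.$$
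By (R3), $h(z)$ is zero or at least $1/H$. By (3), $t\le\tau h$, so $\psi\le2h$. Let $P$ be the one-step operator of the strategy. At non-exit nodes,
$$Ph=h,\qquad Pt=t-h,\qquad P\psi=\psi-4\xi h.$$

Put $\theta(z)=0$ if $h(z)=0$. Otherwise let $\theta(z)$ be the largest element of $\Theta$ not exceeding $\psi(z)$. At exits, $\theta=h$.

Consider a non-exit node with $h>0$. If $\psi\ge1$, then $\theta=1$. If $\psi<1$, then
$$\theta\ge\frac{\psi}{1+\xi}\ge\psi-2\xi h\ge P\psi\ge P\theta,\qquad \theta-h\ge2\xi t,\tag{4}$$
where the last inequality uses $t\ge h$. In both cases $\theta\ge h$ and $\theta\ge P\theta$, and consequently $P\theta\ge Ph=h>0$.

Every pair $(z,\theta(z))$ is $s$-feasible, since $R_s(z)\ge1-h(z)$. We may therefore play the same moves in $\mathsf E(K)$, always using the promise $\theta(z)$.

**Step 3: one attempt.** An *attempt* lasts until an exit or a restart, and it *fails* if it restarts. Its *length* is the number of visits it makes to non-exit triples.

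Within an attempt, a transition from $z$ to $z'$ has probability $P(z,z')\theta(z')/\theta(z)$. These factors telescope along paths. Hence an attempt from $z$ is finite almost surely and, for $w\ne s$,
$$\mathbb P(w)=\frac{\mathbb P_z(w)}{\theta(z)},\qquad \mathbb E[\text{length};w]=\frac{\mathbb E_z[T;w]}{\theta(z)}.\tag{5}$$
It never exits at $s$. With $g=\theta-h$, it fails with probability
$$g(z)/\theta(z)\le4\xi\tau\le1/(4\tau).$$

Let $G(z,z')$ be the expected number of visits in $K^*$ to the non-exit node $z'$. Telescoping also gives
$$\mathbb E[\text{length};\text{failure}]=(Gg)(z)/\theta(z).$$
If $\psi(z)<1$, use $g\le4\xi\tau h$, $Gh=t$ and (4) to get
$$(Gg)(z)\le4\xi\tau\,t(z)\le2\tau g(z).$$
If $\psi(z)\ge1$, use $g\le1-h$ and (3) with $w=s$ to get
$$(Gg)(z)\le\tau(1-h(z))=\tau g(z).$$
Thus a failed attempt has conditional mean length at most $2\tau$.

**Step 4: the three properties.** From $\mathrm{in}'(s)$, independent attempts are made until one succeeds. By (5), the successful attempt has the law of the run in $K^*$ conditioned on not ending at $s$.

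A $B'$-call from $s$ likewise consists of independent excursions until one ends elsewhere. The exit law is therefore $P_{B'}(s,\cdot)$. The range of the last excursion is at most the range of that call.

The expected number of failures is at most $1/(2\tau)$. Their expected total length is thus at most $1$, independently of the final exit. An attempt from $\mathrm{in}'(s)$ takes at most three times its length in network steps. By (2),
$$\mathbb E_{\mathrm{in}'(s)}[T;w]\le3(8c+1)\,\mathbb E[\text{range of a }B'\text{-call from }s;\,w].$$
This proves (R1), with constant $27c$.

From a triple, the conditional mean number of steps is at most $2\tau$ if the current attempt exits at $w$. It is at most $4\tau+27cn$ if that attempt fails and the run later exits at $w$. An auxiliary node adds one step. All these bounds are at most $76cn\le3(30c)n$, proving (R2).

For (R3), suppose first that $z$ reaches a terminal in $K^*$ with probability at least $1/H$. Then so do its triple and its auxiliary node, since within the attempt that probability is divided by $\theta(z)\le1$ or $P\theta(z)\le1$. Suppose instead that $z$ has a deterministic exit $w\ne s$. Then $\theta=1$ on all its descendants, so no restart occurs and the exit is still $w$. Entrances satisfy (R3) by their exit law. ∎

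### A.4 Proof of Theorem 4.5

Put
$$L=\lceil8\ln n\rceil,\qquad c=2n\cdot30^L=n^{O(1)},\qquad \xi=(48cn)^{-2}.$$
Then $|\Theta|\le n^{O(1)}\log2H$. By Lemma 4.2, $K_L=\mathsf E^L(K_0)$ is sound and has the stated size. Give nodes with no moves the value zero during value iteration. By induction, every iterate is bounded by the function witnessing soundness. This proves the upper inequality.

Fix $r\ge0$, an optimal deterministic stationary policy, and a state $s_0$. By its construction, $K_0$ represents $S$ with constant $2n$. Apply Lemmas 4.3(a) and 4.4 a total of $L$ times, always retaining $s_0$. Since $(n-1)(7/8)^L<1$, the network $K_L$ represents $\{s_0\}$ with constant $c$. Its run from $\mathrm{in}(s_0)$ has exactly the terminal law of the optimal policy.

Condition this run on a terminal $w$ of positive probability. The result is a Markov chain whose expected remaining duration is at most $3cn$ at every node it can visit, by (R2). Repeated use of Markov's inequality gives
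$$\mathbb P(T>6cnj\mid w)\le2^{-j}.$$
Within $6cn\lceil\log(1/\varepsilon)\rceil$ steps, the run therefore collects at least a $1-\varepsilon$ fraction of each terminal's mass. Value iteration with that many sweeps does at least as well, proving the lower inequality. Unrolling the sweeps gives the circuit. ∎

### A.5 Proof of Corollary 4.6

Redirect all external transitions to one absorbing state of reward zero, and put
$$r'_a=r_a+\gamma\sum_{t\text{ external}}p_a(t)W(t).$$
The trace equals $V_{r'}$ on the internal states, and $|r'_a|\le1+\gamma H=H$.

Let $\mathcal C$ be the circuit of Theorem 4.5 with $\varepsilon=\delta/(2H^2)$. Since $V_{r'+H}=V_{r'}+H^2\le2H^2$, the circuit $\mathcal C(r'+H)-H^2$ has error at most $\delta$.

Each output of $\mathcal C$ is a maximum of nonnegative linear forms. Changing its input by $e$ therefore changes it by at most $\mathcal C(|e|)\le V_{|e|}$. If $e$ comes from a change $\Delta W$, then $V_{|e|}\le\gamma\|\Delta W\|_\infty$, because the process leaves the internal states at most once. ∎

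### A.6 Proof of Lemma 5.2

View sites as the leaves of the binary tree of prefixes. The responder maintains an integer height $z(v)$ at every non-root vertex, with siblings differing by exactly one. Initially $z(v)$ is the last bit of $v$. Define
$$\Phi(i)=\sum_{j=1}^d\Gamma^{d-j}z(i_1\dots i_j).$$

In a round, call the sites of $\Pi\cup J$ *marked*. Whenever a vertex $v$ has a marked leaf and its sibling $v'$ has none, set $z(v')=z(v)+1$. This raises $z(v')$ by $0$ or $2$.

Thus $\Phi$ never decreases, and it is unchanged at marked sites. During $m+1$ rounds, heights stay in $[0,2m+3]$, so $0\le\Phi\le M$.

For $i\in J\setminus\Pi$, let $\Delta_j\in\{0,2\}$ be the increase in this round at the sibling of $i_1\dots i_j$. Answer
$$U_i(j)=\Phi_{\rm old}(i^j)+\Gamma^{d-j}\Delta_j-M.$$
Given the past, this vector is determined by $(\Delta_j)_j$, which proves (b). It satisfies
$$-M\le U_i(j)\le\Phi(i^j)-M\le0.\tag{6}$$

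Now expand $\sum_j\rho_j\big(U_i(j)+M-\Phi(i)\big)$. In term $j$, heights at depths less than $j$ cancel.

Depth $j$ contributes $1/Z$ if the sibling of $i_1\dots i_j$ has no marked leaf, and at least $-1/Z$ otherwise. These $d$ siblings have disjoint sets of leaves, none containing $i$. So the second case occurs at most $3k-1$ times.

The greater depths contribute to term $j$, in absolute value, at most
$$\frac{2m+3}{Z(\Gamma-1)}=\frac1{Zd}.$$
The whole sum is therefore at least $(d-6k+1)/Z\ge1$. That is,
$$\sum_j\rho_jU_i(j)\ge\Phi(i)+1-M.\tag{7}$$

Both (6) and (7) persist while $i$ stays pinned. Combining (6) for $i$ with (7) for $i^j$ gives (1). ∎

### A.7 Proof of Lemma 5.3

For a uniform total assignment $b$, put $f_\sigma(b)=|\Sigma|^{|\sigma|}\mathbf 1[b\supseteq\sigma]$, so that $\mathbb E_bf_\sigma=1$. The fraction to be bounded is at most
$$\mathbb E_b\big(1-\mathbb E_\sigma f_\sigma(b)\big)^{2q}=\mathbb E_{\sigma_1,\dots,\sigma_{2q}}\,\mathbb E_b\prod_{j=1}^{2q}(1-f_{\sigma_j}(b)),$$
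where the $\sigma_j$ are independent.

The inner expectation vanishes if some $\sigma_j$ has a domain disjoint from all the others. Let $\mathcal N$ be the event that this does not happen. The expression is then at most
$$\sum_{A\subseteq[2q]}\mathbb E\Big[\mathbf 1_{\mathcal N}\,\mathbb E_b\prod_{j\in A}f_{\sigma_j}\Big].$$

Fix $A$ and reveal the assignments one at a time, those in $A$ first. Let $o_j$ count the variables of $\sigma_j$ that occurred earlier. On $\mathcal N$ we have $\sum_jo_j\ge q$, for the following reason. The sum is at least the number of indices with $o_j>0$. It is also at least the number with $o_j=0$, because those assignments have pairwise disjoint domains and each has a variable that recurs later. Hence
$$\mathbf 1_{\mathcal N}\le16^{-q}\prod_j16^{o_j}.$$

Also $\mathbb E_b\prod_{j\in A}f_{\sigma_j}=\prod_j\omega_j$, where the factors are as follows. For $j\in A$, $\omega_j=|\Sigma|^{o_j}$ if $\sigma_j$ agrees with the earlier assignments, and $\omega_j=0$ otherwise. For $j\notin A$, $\omega_j=1$.

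At most $2q\ell$ variables occur earlier. A given set of $t$ of them is assigned prescribed values by $\sigma_j$ with probability at most $(\kappa/|\Sigma|)^t$. It lies in the domain of $\sigma_j$ with probability at most $\kappa^t$. Summing over the possible overlaps gives, for either kind of index,
$$\mathbb E[\omega_j16^{o_j}\mid\text{earlier assignments}]\le(1+16\kappa)^{2q\ell}.$$

Multiplying these bounds and summing over $A$ gives
$$4^q\,16^{-q}\exp(64\kappa q^2\ell)\le(e^{0.64}/4)^q\le2^{-q}.\qquad∎$$

### A.8 Proof of Theorem 5.1

Put $Q=2^{d+2}dM$, $\Sigma=(\mathbb Z/Q)^d$ and $\Omega=[\Lambda^2]\times\Sigma$. Represent residues by $0,\dots,Q-1$. Set
$$\kappa=2^d/\Lambda,\qquad q=\big\lceil\log\big(4m(1+2^d|\Omega||\Sigma|)^k\big)\big\rceil.$$
Then $\log Q=O(d^2\log\Lambda)$ and $q=O(d^4\log\Lambda)$. Choose $C_0$ so that $\sqrt H\ge16Q$. Since $\kappa\le\Lambda^{-1/2}$ and $d\le\log\Lambda$, we can choose $d_0$ so that $2kq\kappa\le1/100$.

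Suppose a circuit of size at most $m$ has the stated accuracy.

**Step 1: two families of rewards.** For a function $y$ on states, write
$$(Dy)_a=y(s(a))-\gamma\sum_tp_a(t)y(t).$$
Under the reward $Dy$, every policy has value $y$, by telescoping.

A *column* $b$ assigns an element $b_{i,\alpha}\in\Sigma$ to every site and label. Regard it as the function $(i,\alpha,j)\mapsto b_{i,\alpha}(j)$, and put
$$r^b=\frac12+\frac{Db}{4Q}.$$
These rewards lie in $[1/4,3/4]$, and $V_{r^b}(s_0)\le H/2+1/4$.

A *row* $u$ assigns a pair $u_i=(x_i,y_i)\in\Omega$ to every site. Its states are the triples $(i,x_i,j)$. Its action at such a state chooses the label $x_{i^j}$. Regard $y$ as the function $(i,x_i,j)\mapsto y_i(j)$ on these states. Put
$$r^u=\frac12+\frac{Dy+1}{4Q}$$
on the row's actions, and $r^u=0$ elsewhere. These rewards lie in $[0,1]$.

From $s_0$, one action enters the row's states, and the row's actions then stay among them. Hence
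$$V_{r^u}(s_0)\ge(H-1)\Big(\frac12+\frac1{4Q}\Big).$$
The gap between any row and any column is thus at least $H/(4Q)-1>2\sqrt H$. So the circuit's output is strictly larger on every row than on every column.

Write $g(u)$ and $g(b)$ for the values of node $g$ on these inputs. Define the *offset* of $(u,b)$ at site $i$ to be $y_i-b_{i,x_i}\in\Sigma$.

**Step 2: cores.** Say that a distribution on rows has *core* $(J,u_J)$ if two conditions hold. All its rows equal $u_J$ on $J$, and every assignment to a set $J'$ disjoint from $J$ has probability at most $(\Lambda/|\Omega|)^{|J'|}$.

Every set of rows of density greater than $\Lambda^{-k}$ supports a distribution with a core of size at most $k$. To see this, take the uniform distribution on the set. Choose a maximal $J$ on which some assignment has probability at least $(\Lambda/|\Omega|)^{|J|}$. The density bound gives $\Lambda^{|J|}<\Lambda^k$. After conditioning on that assignment, maximality gives the second condition.

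**Step 3: boxes.** First delete all rows with some $y_i(j)\ge Q-M$. This removes a fraction at most $2^ddM/Q=1/4$. Then process the nodes $g$ in topological order, starting at the inputs.

Consider each core of size at most $k$ of some distribution on the currently surviving rows. Among such distributions with that core, choose one, $\mu$, that maximizes
$$t^*=\min_{u\in\operatorname{supp}\mu}g(u).$$
Call $t^*$ the threshold of the core. A surviving row $u$ is *good* if it extends a core with threshold at least $g(u)$. Choose one such core, and call its site set $J_g(u)$.

The surviving rows that are not good have density at most $\Lambda^{-k}$. Otherwise, by Step 2, they would support a distribution with a core of size at most $k$, and a row minimizing $g$ in its support would be good. Delete these rows.

For each core just considered and each $\beta\in\Sigma^J$, let $Y$ be the set of currently surviving columns with
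$$g(b)<t^*,\qquad b_{i,x_i}=\beta_i\quad(i\in J).$$
If $Y$ has density greater than $2^{-q}$, call $(\mu,Y)$ a *box* of $g$ with site set $J$. Delete all columns in the sets $Y$ of density at most $2^{-q}$. Densities are always measured among all rows or all columns.

The construction has two properties.

- **(B1)** In a box of $g$, all pairs satisfy $g(u)>g(b)$ and have the same offsets on $J$. Its rows and columns survived all earlier nodes.
- **(B2)** If $u$ and $b$ survive node $g$ and $g(u)>g(b)$, then $g$ has a box with site set $J_g(u)$ whose offsets there are those of $(u,b)$.

For (B2), the column $b$ lies in one of the sets $Y$ belonging to the chosen core of $u$. Since $b$ survived, that set is large.

In total, at most a fraction $1/4+m\Lambda^{-k}\le1/2$ of the rows is deleted. Each node has at most $(1+2^d|\Omega||\Sigma|)^k$ sets $Y$, so at most a quarter of the columns is deleted.

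The uniform distribution on the remaining rows has empty core, because $\Lambda\ge2$. Together with the remaining columns, it forms a box for a dummy node that copies the output.

**Step 4: descending through the circuit.** We play against the responder of Lemma 5.2. We maintain a node $g$ and a box $(\mu,Y)$ of $g$. The box's site set is the pinned set $\Pi$, and its offsets there are the pinned vectors modulo $Q$. Start at the dummy node.

If $g$ is a gate, let $J(u)$ be the union of the sets $J_{g'}(u)$ over its arguments $g'$. Constant gates have no boxes, so they do not occur. If $g$ is the input for an action from site $i$ in direction $j$, let $J(u)=\{i,i^j\}$. In both cases $|J(u)|\le2k$, so $J(u)$ is a legal challenge.

For each $u\in\operatorname{supp}\mu$, let $U_i^u$ be the vectors that the responder would assign to this challenge. Let $\sigma_u$ be the partial column
$$b_{i,x_i}=y_i-U_i^u\pmod Q,\qquad i\in J(u)\setminus\Pi.$$

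Draw $u\sim\mu$. By Lemma 5.2(b), prescribing one entry of $\sigma_u$ leaves at most $2^d$ possibilities for the corresponding $u_i$. The entries belong to distinct sites outside $\Pi$. The core property therefore gives
$$\mathbb P(\sigma_u\supseteq\tau)\le(2^d\Lambda/|\Omega|)^{|\tau|}=(\kappa/|\Sigma|)^{|\tau|}.$$
By Lemma 5.3 with $\ell=2k$, some $b\in Y$ extends $\sigma_u$ for some $u\in\operatorname{supp}\mu$. Issue the challenge $J(u)$. The offsets of $(u,b)$ now agree with the responder's vectors on all of $\Pi\cup J(u)$.

If $g$ is a gate, then $g(u)>g(b)$ and monotonicity give an argument $g'$ with $g'(u)>g'(b)$. Move to the box supplied by (B2), and keep exactly the sites of $J_{g'}(u)$ pinned. The invariant is preserved.

Within $m+1$ rounds, the challenge is made at an input $a$, and $r^u_a>r^b_a>0$. So $a$ is one of the row's actions, say from site $i$ in direction $j$. The first deletion in Step 3 ensures that $0\le y-U\le Q-1$ coordinatewise. The offset congruences are therefore equalities of integers, and
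$$4Q\,(r^u_a-r^b_a)=1+U_i(j)-\gamma\sum_{j'}\rho_{j'}U_{i^j}(j').$$
Since $U_{i^j}\le0$, replacing $\gamma$ by $1$ can only increase the right side. By (1), it is at most zero. This contradicts $r^u_a>r^b_a$. ∎

### A.9 Proof of Corollary 5.4

Apply Theorem 5.1 with
$$\Lambda=\lfloor N^{1/5}\rfloor,\qquad d=\Big\lfloor\min\Big\{\tfrac12\log\Lambda,\ \sqrt{\log H/(C_0\log\Lambda)}\Big\}\Big\rfloor.$$
For sufficiently large $C$ and $N$, we have $d\ge d_0$. The theorem gives $\log\mathrm{mon}(N,H)=\Omega(d\log\Lambda)$, which is the first claim.

This bound is superpolynomial whenever $H$ is. Conversely, $O(H\log2H)$ sweeps of ordinary value iteration give error at most $1$, so a polynomial horizon gives polynomial size.

For $\log H\ge C\log^3N$, the lower bound is $N^{\Omega(\log N)}$. For $\log H\le N$, Theorem 4.5 with $\varepsilon=1/(2H)$ gives the upper bound $N^{O(\log N)}$. ∎
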